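# The Sample Complexity of Discovering Small Action Groups in Finite Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with combinatorial actions can benefit from knowing which groups of sub-actions control independent parts of the environment. Recent work discovers these groups by testing whether sub-actions are independent given the current and next state, but leaves open how much data this requires. We determine the answer, up to logarithmic factors, for independent transitions from an MDP with $N$ states. We assume that each group has a bounded number of joint actions, that the behavior policy draws the groups independently given the state, and that every split of a group has conditional dependence at least a small margin $\Delta$.

When the observed state is an unknown bijective function of the latent sub-states, the minimax sample complexity is $\widetilde\Theta(N^{3/2}/\Delta+N/\Delta^2)$. The lower bound needs only two binary sub-actions chosen uniformly at random. The upper bound uses an exponential-time estimator, and at constant margin it improves on the $N^{12/7}$ samples that general conditional independence testing requires. If the sub-states are sets of observed coordinates and each group's behavior depends only on its own sub-state, the rate falls to $\widetilde\Theta(N^{4/3}/\Delta^{4/3}+N/\Delta^2)$.

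**Keywords:** Reinforcement Learning, Causal Discovery, Distribution Testing, Minimax Lower Bounds

## 1. Introduction

Many decision problems require choosing several treatments, or the moves of several agents, at once. Offline reinforcement learning (RL) is expensive in these problems because the number of joint actions grows exponentially. The cost can be reduced when groups of sub-actions drive independent components of the state (Tang et al., 2022), but the groups are rarely known in advance.

Ehrlichman et al. (2026) propose to discover the groups first and optimize the policy afterwards. They observe that sub-actions from different groups satisfy
$$A^{(i)}\perp A^{(j)}\mid S_t,S_{t+1}. \tag{1}$$
This signature holds even if the state is *entangled*, meaning that it is an unknown invertible function of the independent components. Their finite-sample guarantee assumes that discovery has a small false negative rate. It does not say how many transitions achieve such a rate, or whether testing (1) is the best way to use them.

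We answer both questions for finite state spaces. With $N$ states, the conditioning variable in (1) has $N^2$ values. For two binary sub-actions and a constant dependence margin, existing testing results place the cost between $N^{4/3}$ and $N^{12/7}$. We show that the correct exponent is $3/2$. The factorization makes discovery easier than general independence testing, while entanglement makes it harder than two-sample testing.

Our contributions, for groups of bounded size under the assumptions of Section 3, are: **(1)** We construct MDPs on which every discovery method needs $\widetilde\Omega(N^{3/2}/\Delta+N/\Delta^2)$ transitions. **(2)** We give an estimator that matches this bound and also detects interactions that pairwise tests miss. **(3)** We show that the exponent is $4/3$ with disentangled states and local behavior policies, so entanglement alone has a polynomial cost.

## 2. Related Work

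Tang et al. (2022) and Zhan et al. (2024) study how structure in the action space helps offline RL. They do not study the cost of recovering the grouping. Ehrlichman et al. (2026) introduce the discovery problem considered here and analyze its identifiability. Bogdanov and Wang (2020) learn additive partitions of the variables of a function from queries, whereas we only observe logged transitions.

The closest quantitative results come from distribution testing. Canonne et al. (2018) determine the cost of testing conditional independence of two binary variables given a variable with $M$ values. At constant distance it is $\Theta(M^{6/7})$. Kim et al. (2023) and Seyfried et al. (2025) study related discrete tests. Chan et al. (2014) show that two-sample testing costs $\Theta(M^{2/3})$ at constant distance. Setting $M=N^2$ gives the two bounds mentioned above, and we improve both. Gao et al. (2025) relate the optimal rates of structure learning and independence testing for poly-forests. In our model, recovering the structure is polynomially cheaper than testing its signature in an arbitrary MDP.

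Our proofs borrow several tools. For a fixed regression function, our statistic is that of Lee and Barber (2021), which builds on Chan et al. (2014). Combining a fit of the null model with a collision test is in the spirit of Acharya et al. (2015). The lower bound masks rare cells with frequent ones, as in Chan et al. (2014) and Canonne et al. (2018). It also uses Poisson moment matching (Wu and Yang, 2016; Canonne et al., 2022) and the second moment method for spiked matrices (Perry et al., 2018). The new step is to use an undetectable spike, supplied by the unknown state encoding, to cancel the evidence of an interaction.

## 3. Preliminaries

**Problem setup.** The state space $\mathcal S$ has at most $N$ elements. An action has $D\ge2$ sub-actions, each with a finite set of at least two values. For $I\subseteq[D]$, we write $A_I$ for the sub-actions in $I$ and $\mathcal A_I$ for their set of joint values.

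The data are $n$ independent transitions $(S,A,S')$, where $S\sim\mu$, $A\sim\pi_b(\cdot\mid S)$ and $S'\sim p(\cdot\mid S,A)$. The laws $\mu,\pi_b,p$ are unknown. Such data arise from one-step episodes, or by keeping one random step from each of $n$ longer episodes. Like the tests of Ehrlichman et al. (2026), our estimators do not see rewards.

**Causal structure of the MDP.** We use the transition model of Ehrlichman et al. (2026).

**Definition 1 [Factored instance]** *An instance factors over a partition $G=\{g_1,\dots,g_K\}$ of $[D]$ if there is a bijection $\phi=(\phi_1,\dots,\phi_K):\mathcal S\to\mathcal Z_1\times\dots\times\mathcal Z_K$ such that*
$$p(s'\mid s,a)=\prod_k p_k\big(\phi_k(s')\mid\phi_k(s),a_{g_k}\big),\qquad \pi_b(a\mid s)=\prod_k\pi_k(a_{g_k}\mid s).$$

The map $\phi$ is unknown. By Bayes' rule, the groups are independent given $(S,S')$, and
$$\Pr(A_{g_k}=a\mid s,s')\ \propto\ \pi_k(a\mid s)\,p_k\big(\phi_k(s')\mid\phi_k(s),a\big). \tag{2}$$

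Every instance factors over $\{[D]\}$, so recovery requires a faithfulness condition. For disjoint sets $I,I'$, let
$$\operatorname{dep}(I,I')=\mathbb E\,\operatorname{TV}\big(P_{A_I,A_{I'}\mid S,S'},\ P_{A_I\mid S,S'}\otimes P_{A_{I'}\mid S,S'}\big).$$

**Assumption 1 [Small groups with a margin]** *The instance factors over $G$. For known $B$ and $\Delta\in(0,1]$, every group has $|\mathcal A_{g_k}|\le B$, and every split of a group into nonempty sets $I,I'$ has $\operatorname{dep}(I,I')\ge\Delta$.*

The margin condition holds if the pairs with dependence at least $\Delta$ connect each group. It is strictly weaker than that requirement. If three sub-actions are uniform signs and $S'$ is their product, then all pairs satisfy (1), but each split has dependence $1/2$.

We also consider a special case.

**Assumption 2 [Disentangled states and local behavior]** *The space $\mathcal S$ is a known product of coordinates, and each $\phi_k$ projects onto an unknown set of these coordinates. Each $\pi_k$ depends on $s$ only through $\phi_k(s)$.*

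The minimax sample complexity is the smallest $n$ for which some estimator returns $G$ with probability at least $2/3$ on every admissible instance. In $\widetilde\Theta$ statements, $B\ge4$ is fixed, $\Delta$ is below an absolute constant, and logarithms of $N,D,1/\Delta$ are suppressed.

## 4. Theory

We ask two questions. **(1)** How much data does every discovery method need? **(2)** Can a general test of the signature (1) attain this limit? We find the limit up to logarithms and answer the second question negatively. Proofs are in Appendix B.

### 4.1. Entangled states can hide an interaction

**Theorem 1** *There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $0<\Delta\le1/40$, and*
$$n\le c\left(\frac{N^{3/2}}{\Delta\sqrt{\log N}}+\frac N{\Delta^2}\right).$$
*For every estimator $\widehat G$ there are two instances satisfying Assumption 1 with $B=4$, whose groupings are $G_0=\{\{1\},\{2\}\}$ and $G_1=\{\{1,2\}\}$, such that*
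$$\Pr\nolimits_0(\widehat G\ne G_0)+\Pr\nolimits_1(\widehat G\ne G_1)\ge0.9 .$$
*Both have two binary sub-actions, a uniform behavior policy, and $\mu(s)\ge1/(2N)$ for every state.*

The bound extends to any $D\ge2$ by adding sub-actions that have no effect.

Here is the intuition at constant margin. An interaction spread over $N^2$ rare pairs $(s,s')$ is visible mainly through pairs that occur twice, and there are about $n^2/N^2$ of these. A factored MDP can imitate this evidence. Let the first sub-action have an effect of size $\rho$ on a hidden bit. If some pairs $(s,s')$ are frequent, this creates about $n\rho^2$ extra agreements between repeated observations. The encoding of the bit contains order $N$ unknown signs, so the cause of these agreements is undetectable while $n\rho^2\ll N$. The imitation therefore works until $n^2/N^2$ reaches $N$.

### 4.2. Recovering the groups is easier than testing their signature

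**Theorem 2** *Let $\ell=\log(BN/\Delta)$. Under Assumption 1, Algorithm 1 returns $G$ with probability at least $1-\delta$ from*
$$O\!\left(\left(\frac{(BN)^{3/2}\sqrt\ell}{\Delta}+\frac{B^3N\ell}{\Delta^2}\right)\log B\,\log\frac D\delta\right)$$
*transitions.*

Theorems 1 and 2 give the minimax rate $\widetilde\Theta(N^{3/2}/\Delta+N/\Delta^2)$. The upper bound needs no coverage condition beyond the margin. For comparison, the lower bound of Canonne et al. (2018) transfers to MDP data as follows.

**Proposition 1** *Consider all MDPs with at most $N$ states, two binary sub-actions and uniform behavior. Suppose a test accepts whenever (1) holds and rejects whenever $\operatorname{dep}(\{1\},\{2\})\ge\Delta$, each with probability at least $2/3$. For a sufficiently small constant $\Delta$, it needs $\Omega(N^{12/7})$ transitions.*

Algorithm 1 avoids this bound because it may reject an MDP that has the signature but does not factor.

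### 4.3. Disentangled states lower the exponent

**Theorem 3** *Under Assumptions 1 and 2, the grouping can be recovered with probability at least $1-\delta$ from*
$$O\!\left(\left(\Big(\frac{BN}\Delta\Big)^{4/3}+\frac{B^2N}{\Delta^2}\right)\log B\,\log\frac{DN}\delta\right)$$
*transitions. For large $N$ and $\Delta$ below an absolute constant, $\Omega((N/\Delta)^{4/3}+N/\Delta^2)$ transitions are necessary, even for two binary sub-actions.*

The instances in Theorem 1 have uniform behavior, which is local. The gap between the exponents $3/2$ and $4/3$ is therefore caused by entanglement alone.

### 4.4. Consequences for policy learning

**Corollary 1** *Consider instances with two binary sub-actions, uniform behavior and $\mu(s)\ge1/(2N)$.*

*(a) In the regime of Theorem 1, suppose an estimator has false negative probability at most $\delta$ on all such instances with one group and margin $\Delta$. Then it merges two independent sub-actions with probability at least $0.9-\delta$ on some such instance.*

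*(b) For known rewards in $[0,1]$, horizon $H$ and $\epsilon\in(0,1]$, tabular fitted Q-iteration finds an $\epsilon$-optimal policy with probability $0.99$ from $O(NH^5\epsilon^{-2}\log(NH))$ transitions.*

Part (a) limits when the false negative premise of Ehrlichman et al. (2026) can be met without giving up the factorization. Part (b) is standard. Together they show that, for fixed $H,\epsilon,\Delta$, reliable discovery can cost polynomially more than learning a policy with no grouping at all. This does not mean that a two-step method must return a poor policy, since a wrong grouping can be harmless. Discovery can also remain worthwhile when there are many sub-actions, because Theorem 2 is logarithmic in $D$.

## 5. Approach

Since $\prod_k|\mathcal Z_k|\le N$, at most one latent sub-state takes more than $\sqrt N$ values. Call a group *small-state* if $|\mathcal Z_k|\le\sqrt N$. Among any two groups, at least one is small-state. Its posterior (2) is described by a labeling of the states and $O(BN)$ real parameters, although it is a function on $N^2$ pairs. We test whether some function of this kind explains the data.

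### 5.1. Testing one split

Fix disjoint nonempty $I,I'$ and values $a\in\mathcal A_I$, $a'\in\mathcal A_{I'}$. Let $X=\mathbf 1\{A_I=a\}$ and $Y=\mathbf 1\{A_{I'}=a'\}$. The *bin* of a transition is $c=(S,S',Y)$.

For an integer $m$, let $\mathcal F$ consist of the functions
$$(s,s')\mapsto\frac{\langle\alpha_s,\theta_{\psi(s),\psi(s')}\rangle}{\langle\beta_s,\theta_{\psi(s),\psi(s')}\rangle},$$
rounded down to multiples of $1/m$. Here $\psi:\mathcal S\to[\lfloor\sqrt N\rfloor]$ is arbitrary, all vectors lie in $\mathbb R_{\ge0}^B$, $\alpha_s\le\beta_s$ coordinatewise, and $0/0=0$.

Draw a batch of $\operatorname{Poi}(m)$ transitions, and let $n_c$ be the number in bin $c$. Write $f_c$ for the value of $f$ at the state pair of $c$, and set
$$T(f)=\sum_{c:\,n_c\ge2}\frac1{n_c}\sum_{t\ne t'\text{ in }c}(X_t-f_c)(X_{t'}-f_c),$$
where the inner sum is over ordered pairs. The test **accepts** if $\min_{f\in\mathcal F}T(f)\le11N$. We compute the minimum by exhaustive search.

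### 5.2. Learning the grouping

**Algorithm 1: Estimating $G$ with entangled states**

1. List all nonempty $W\subseteq[D]$ with $|\mathcal A_W|\le B$.
2. For each ordered split $W=I\sqcup I'$ into nonempty sets and each $(a,a')$, run the test on $O(\log B\log(D/\delta))$ independent batches and take the majority. All tests share the same batches.
3. Call $W$ *inseparable* if every split has at least one rejecting test. Singletons are inseparable.
4. Output the maximal inseparable sets.

The batch size $m$ is specified in Appendix B.3.

## 6. Conclusion

We determined, up to logarithms, how many independent transitions are needed to recover bounded-size action groups under a dependence margin. At constant margin, the exponent of $N$ is $3/2$ with entangled states, and $4/3$ with disentangled states and local behavior. The discovery step of Ehrlichman et al. (2026) can thus be improved beyond general conditional independence testing, but no method can make it nearly linear in $N$. We leave open whether the entangled rate is attainable in polynomial time, and what the rate is for a single long trajectory.

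## References

J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

A. Bogdanov and B. Wang. Learning and testing variable partitions. *ITCS*, 2020.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

C. Ehrlichman, S. Tang, M. Dykstra, and M. Makar. Causal discovery for efficient offline RL with factored action spaces. *CLeaR*, 2026.

M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. *arXiv:2507.05689*, 2025.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

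I. Kim, M. Neykov, S. Balakrishnan, and L. Wasserman. Conditional independence testing for discrete distributions: Beyond $\chi^2$- and $G$-tests. *arXiv:2308.05373*, 2023.

Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46, 2018.

J. Seyfried, S. Sen, and M. Tomamichel. Testing (conditional) mutual information. *arXiv:2506.03894*, 2025.

S. Tang, M. Makar, M. Sjoding, F. Doshi-Velez, and J. Wiens. Leveraging factored action spaces for efficient offline reinforcement learning in healthcare. *NeurIPS*, 2022.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

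W. Zhan, S. Fujimoto, Z. Zhu, J. D. Lee, D. R. Jiang, and Y. Efroni. Exploiting structure in offline multi-agent RL: The benefits of low interaction rank. *arXiv:2410.01101*, 2024.

## Appendix A. Testing a Split with Disentangled States

Define $X$, $Y$ and the bins as in Section 5.1. Let $\psi$ be a coordinate projection with at most $\sqrt N$ values. The *block* of a transition is $(\psi(S),\psi(S'))$.

1. Draw a main batch of size $\operatorname{Poi}(m)$ and an auxiliary batch of size $\operatorname{Poi}(4m)$.
2. Keep the blocks with at least $h=\lceil3\ln(100N)\rceil$ auxiliary samples. If a kept block has more main than auxiliary samples, answer arbitrarily.
3. In each kept block, subtract the $t$-th auxiliary value of $X$ from the $t$-th main value. Call the result $\widetilde X_t$, and assign it to the bin of the main sample.
4. Accept if
$$\widetilde T=\sum_{\text{kept }c:\,n_c\ge2}\frac1{n_c}\sum_{t\ne t'\text{ in }c}\widetilde X_t\widetilde X_{t'}\ \le\ 10\sqrt{\min(m,N^2)}.$$

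For each $\psi$, take the majority over $O(\log B\log(DN/\delta))$ repetitions. The test for $(I,I',a,a')$ accepts if some $\psi$ is accepted. The rest of Algorithm 1 is unchanged.

## Appendix B. Detailed Theoretical Analyses

### B.1. From Contingency Tables to MDPs

A *table* $\nu$ is a law of $(i,j,X,Y)\in[r]^2\times\{\pm1\}^2$, written as
$$\nu(i,j,X,Y)=\nu_{ij}\,\tfrac14\,(1+x_{ij}X+y_{ij}Y+w_{ij}XY).$$
We call $(i,j)$ a *cell*. Let $\nu(j\mid i)$ be the normalized row, taken to be uniform if the row has mass zero.

We associate with $\nu$ an MDP with states $(i,b_1,b_2)\in[r]\times\{\pm1\}^2$ and uniform actions $(a_1,a_2)\in\{\pm1\}^2$. Set $\mu(i,b_1,b_2)=\frac14\sum_j\nu_{ij}$. To make a transition, draw $(j,X,Y)$ given $i$ and move to
$$(j,b_1',b_2')=(j,\ a_1b_1X,\ a_2Y).$$

**Lemma 1** *(a) A transition can be generated from one sample of $\nu$ without knowing $\nu$.*

*(b) $\operatorname{dep}(\{1\},\{2\})=\frac12\sum_{ij}\nu_{ij}|w_{ij}-x_{ij}y_{ij}|$.*

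*(c) If $x_{ij}=\rho u_iu_j$ for some $u\in\{\pm1\}^r$ and $w_{ij}=x_{ij}y_{ij}$, then the instance factors over $\{\{1\},\{2\}\}$. If $\rho=0$, it also satisfies Assumption 2.*

**Proof** For (a), draw $b_1,b_2,a_1,a_2$ as independent uniform signs.

For (b), a transition has probability $\frac1{16}\nu(i,j,a_1b_1b_1',a_2b_2')$. Given both states, $(A_1,A_2)$ therefore has the law of $(X,Y)$ given $(i,j)$, up to fixed sign changes. Each of its four probabilities differs from the product of the marginals by $|w_{ij}-x_{ij}y_{ij}|/4$.

For (c), the transition probability is
$$\frac{1+\rho a_1(u_ib_1)(u_jb_1')}2\ \cdot\ \nu(j\mid i)\,\frac{1+y_{ij}a_2b_2'}2 .$$
Take $\phi_1=u_ib_1$ and $\phi_2=(i,b_2)$. When $\rho=0$, take $u\equiv1$. ∎

### B.2. Proof of Theorem 1

**Proof sketch.** We build one prior on factored instances and another on interacting instances. Under the first, $x_{ij}=\rho u_iu_j$ for hidden signs $u$. We show that this matrix cannot be distinguished from one with independent signs. We then show that the law of a single cell with an independent sign nearly equals its law under the second prior.

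**Proof** Let $r=\lfloor N/4\rfloor$ and $L=\lceil3\ln r\rceil$. Asymptotic notation refers to $r\to\infty$, uniformly in $\Delta$. In this proof, $\widetilde O$ hides powers of $L$.

**Step 1: the term $N/\Delta^2$.** This step follows Paninski (2008). Take $\nu_{ij}=r^{-2}$ and $x=y=0$. Compare $w=0$ with $w_{ij}=2\Delta\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent uniform signs. By Lemma 1, the first instance factors and the others have margin $\Delta$. With $\varepsilon'$ an independent copy, the mixture satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{4\Delta^2}{r^2}\sum_{ij}\varepsilon_{ij}\varepsilon'_{ij}\Big)^n\le\exp(8n^2\Delta^4/r^2).$$
For $n\le r/(20\Delta^2)$, the total variation distance is at most $\frac12\sqrt{\chi^2}<0.1$, so the two errors sum to at least $0.9$.

If $\Delta<\sqrt{L/r}$, then $r/\Delta^2$ exceeds $r^{3/2}/(\Delta\sqrt L)$ and the theorem follows. From now on, assume $\sqrt{L/r}\le\Delta\le1/40$.

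**Step 2: parameters.** For $1\le\tau\le L$, put
$$\lambda_0=\frac1{100\sqrt{Lr}},\qquad\lambda_\tau=\lambda_0+\frac{\tau^2}{25L},\qquad\gamma_0=1,\qquad\gamma_\tau=2(-1)^\tau\binom{2L}{L+\tau}\Big/\binom{2L}L .$$
A finite difference of order $2L$ annihilates polynomials of lower degree. Since $\lambda_\tau^d$ is an even polynomial of degree $2d$ in $\tau$,
$$\sum_{\tau=0}^L\gamma_\tau\lambda_\tau^d=0\qquad(0\le d<L). \tag{3}$$
We have $|\gamma_\tau|\le2$ and $|\gamma_1|\ge1$. For large $r$, also $\frac1{25L}\le\lambda_1\le\frac1L$ and $\lambda_L\le L/20$. Define
$$\Sigma=\sum_{\tau\ge1}\frac{|\gamma_\tau|}{\lambda_\tau}\le83L,\qquad\rho^2=10\Delta\lambda_0\Sigma,\qquad\omega_\tau=\omega_0\frac{\lambda_0^2|\gamma_\tau|}{4\rho^2\lambda_\tau^2}\quad(\tau\ge1),$$
where $\omega_0$ is chosen so that $\sum_{\tau\ge0}\omega_\tau=1$. Then
$$\sum_{\tau\ge1}\omega_\tau\lambda_\tau=\frac{\omega_0\lambda_0}{40\Delta},\qquad\sum_{\tau\ge1}\omega_\tau\le\frac{\omega_0\lambda_0}{40\Delta\lambda_1}\le\frac{\omega_0L\lambda_0}\Delta\le\omega_0 .$$
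Hence $\omega_0\ge1/2$, and $\bar\lambda=\sum_{\tau\ge0}\omega_\tau\lambda_\tau$ satisfies
$$\frac{\lambda_0}{80\Delta}\le\bar\lambda\le\frac{\lambda_0}{20\Delta},\qquad\frac{\omega_0\lambda_0}{\bar\lambda}\ge20\Delta. \tag{4}$$
Substituting the definitions also gives
$$2r\bar\lambda\rho^2\le0.0083,\qquad\rho^2=\widetilde O(r^{-1/2}),\qquad\rho^2\sum_{\tau\ge1}\omega_\tau=\widetilde O(r^{-1}),\qquad\omega_1\ge\frac{L\lambda_0}{166}. \tag{5}$$

Finally, define $t_\tau\ge0$ by $t_0^2=\rho^2+\frac14$ and $t_\tau^2=\rho^2(1+(-1)^\tau)$ for $\tau\ge1$. Then
$$\omega_\tau(t_\tau^2-\rho^2)\lambda_\tau^2=\tfrac14\omega_0\lambda_0^2\,\gamma_\tau\qquad(0\le\tau\le L). \tag{6}$$

**Step 3: the priors.** Each cell independently receives a type $\tau\sim\omega$, and $\nu_{ij}$ is proportional to its intensity $\lambda_\tau$. Set $y_{ij}=\pm\frac14$ with an independent uniform sign for type $0$, and $y_{ij}=0$ for the other types.

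- *Factored prior.* Draw $u$ uniformly from $\{\pm1\}^r$. Set $x_{ij}=\rho u_iu_j$ and $w_{ij}=x_{ij}y_{ij}$.
- *Interacting prior.* Set $x_{ij}=\pm t_\tau$ with independent uniform signs, and $w_{ij}=0$.

Both define valid tables for large $r$. Every draw from the first factors, by Lemma 1(c).

The total intensity of a row is a sum of $r$ independent terms in $[0,L]$, with mean $r\bar\lambda\ge r\lambda_0/2$. By Chernoff's bound, with probability $1-o(1)$, every row total and the number of type-$0$ cells are within $1\%$ of their means. Call such a draw *good*. A good draw has $\mu(s)\ge1/(2N)$. Under the interacting prior, type-$0$ cells have $\frac12|w-xy|\ge\frac1{16}$. By (4), a good draw then has margin at least
$$\frac1{16}\cdot\frac{0.99}{1.01}\cdot20\Delta\ge\Delta.$$

In the Poissonized experiment, a cell of type $\tau$ yields $k\sim\operatorname{Poi}(\lambda_\tau)$ independent marks $(X_l,Y_l)$. Let $P_0$ and $P_1$ be the laws of all observations under the factored and interacting priors.

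**Step 4: the encoding is undetectable.** Let $Q_\pm$ be the law of one cell when $x=\pm\rho$ and $w=xy$, averaged over its type and over $y$. Put
$$Q=\tfrac12(Q_++Q_-),\qquad\kappa=\sum\frac{(Q_+-Q)^2}Q,\qquad\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2 .$$
The laws $Q_\pm$ agree on $(k,Y_1,\dots,Y_k)$. Given these values, the $X_l$ are independent with mean $\pm\rho$. Subadditivity of $\mathsf H^2$ over products gives
$$\kappa\le\mathsf H^2(Q_+,Q_-)\le2\bar\lambda\big(1-\sqrt{1-\rho^2}\big)\le2\bar\lambda\rho^2 .$$
For signs $\sigma,\sigma'$, we have $\sum Q_\sigma Q_{\sigma'}/Q=1+\sigma\sigma'\kappa$. With $u'$ an independent copy of $u$,
$$1+\chi^2(P_0\,\|\,Q^{\otimes r^2})=\mathbb E\prod_{ij}(1+\kappa u_iu_i'u_ju_j')\le\mathbb E\,e^{\kappa\langle u,u'\rangle^2}\le(1-2\kappa r)^{-1/2}.$$
The last inequality uses $e^{\kappa z^2}=\mathbb E\,e^{\sqrt{2\kappa}\,z\zeta}$ for a standard normal $\zeta$, and $\cosh v\le e^{v^2/2}$. By (5), the right side is at most $1.01$. Thus
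$$\operatorname{TV}(P_0,Q^{\otimes r^2})\le0.05. \tag{7}$$

**Step 5: the evidence of interaction cancels.** We have $P_1=(Q')^{\otimes r^2}$ for a single-cell law $Q'$. We claim that
$$\mathsf H^2(Q,Q')=\widetilde O(r^{-5/2}). \tag{8}$$

Outcomes with $k>L$ contribute at most $2\lambda_L^L/L!\le2e^{-L}\le2r^{-3}$. Fix $k\le L$, and write
$$\mathsf p_k(\lambda)=\frac{e^{-\lambda}\lambda^k}{k!},\qquad W_k=\sum_{\tau\ge1}\omega_\tau\mathsf p_k(\lambda_\tau),\qquad e_2=\sum_{l<l'}X_lX_{l'} .$$
For independent uniform signs $\sigma,\sigma'$, let
$$F_t(X)=\mathbb E\prod_l(1+\sigma tX_l),\qquad F'(X,Y)=\mathbb E\prod_l\big(1+\sigma t_0X_l+\tfrac14\sigma'Y_l\big).$$
The probabilities of an outcome with $k$ marks satisfy
$$4^kQ=\omega_0\mathsf p_k(\lambda_0)F_\rho(X)F_{1/4}(Y)+W_kF_\rho(X),$$
$$4^kQ'=\omega_0\mathsf p_k(\lambda_0)F'(X,Y)+\sum_{\tau\ge1}\omega_\tau\mathsf p_k(\lambda_\tau)F_{t_\tau}(X).$$

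For $0\le t\le\sqrt2\rho$ and large $r$, we have $kt\le1/2$. Hence $F_t\ge1/2$, and expanding the product gives $|F_t-1-t^2e_2|\le(kt)^4$. It follows that $4^kQ\ge W_k/2$ and $4^k(Q'-Q)=E_1+E_2+E_3$, where
$$E_1=e_2\sum_{\tau\ge0}\omega_\tau(t_\tau^2-\rho^2)\mathsf p_k(\lambda_\tau),\qquad|E_2|\le5L^4\rho^4W_k,\qquad E_3=\omega_0\mathsf p_k(\lambda_0)R,$$
and $R=F'-F_\rho(X)F_{1/4}(Y)-e_2/4$.

If $Q'-Q=v_1+v_2$ at an outcome, then considering which of $|v_1|,|v_2|$ is larger gives
$$(\sqrt Q-\sqrt{Q'})^2\le\frac{(Q-Q')^2}{Q+Q'}\le2|v_1|+\frac{4v_2^2}Q .$$
The $4^k$ outcomes with $k$ marks therefore contribute at most
$$2\max|E_1|+\frac{16(\max E_2^2+\max E_3^2)}{W_k},$$
where the maxima are over the marks. We sum the three terms over $k\le L$.

*First term.* Use $2|e_2|\le k(k-1)$, the identity $k(k-1)\mathsf p_k(\lambda)=\lambda^2\mathsf p_{k-2}(\lambda)$, and (6). Then expand $e^{-\lambda}$ as a power series. By (3), all terms of total degree below $L$ vanish, so
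$$\sum_k2\max|E_1|\le\sum_{k\ge0}\Big|\sum_\tau\gamma_\tau\mathsf p_k(\lambda_\tau)\Big|\le(2L+1)\sum_{d\ge L}\frac{(2\lambda_L)^d}{d!}\le(4L+2)e^{-L}=\widetilde O(r^{-3}).$$

*Second term.* By (5),
$$\sum_k\frac{\max E_2^2}{W_k}\le25L^8\rho^8\sum_{\tau\ge1}\omega_\tau=\widetilde O(r^{-5/2}).$$

*Third term.* We have $R=0$ for $k\le1$, and $R=-\rho^2X_1X_2Y_1Y_2/16$ for $k=2$. For $k\ge3$, both $F'$ and $F_\rho F_{1/4}$ lie in $[0,2^k]$, so $|R|\le2^{k+1}$. Since $W_k\ge\omega_1\lambda_1^k/(e\,k!)$,
$$\sum_k\frac{\max E_3^2}{W_k}\le\frac e{\omega_1}\left(\frac{\rho^4\lambda_0^4}{\lambda_1^2}+4\sum_{k\ge3}\Big(\frac{4\lambda_0^2}{\lambda_1}\Big)^k\right)=\widetilde O(r^{-5/2}).$$

This proves (8). Consequently,
$$\operatorname{TV}(Q^{\otimes r^2},P_1)\le\sqrt{r^2\,\mathsf H^2(Q,Q')}=o(1).$$
Together with (7), this gives $\operatorname{TV}(P_0,P_1)\le0.05+o(1)$.

**Step 6: fixed sample size.** Given the table and the total count, the Poissonized observations in random order are independent samples from $\nu$. With probability $1-o(1)$, their number is at least
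$$\frac{r^2\bar\lambda}2\ge\frac{r^{3/2}}{16000\,\Delta\sqrt L}.$$
By Lemma 1(a), an estimator using at most this many transitions yields a test of $P_0$ against $P_1$. Its two errors, averaged over good draws, must therefore sum to at least $0.95-o(1)$. Choose from each prior a good draw whose error is at least the average. Combining this bound with Step 1 proves the theorem. ∎

### B.3. Proof of Theorem 2

**Proof sketch.** The quadratic noise in $T(f)$ is the same for every $f$, so it needs no union bound. The remaining terms have an exponentially small lower tail, which pays for the search over $\mathcal F$.

**Lemma 2** *Let $q$ be a distribution on at most $2N^2$ bins, and let $n_c\sim\operatorname{Poi}(mq_c)$ be independent. Suppose $|d_c|\le1$ and $\sum_cq_c|d_c|\ge\eta$. Then $Z=\sum_c(n_c-1)_+d_c^2$ satisfies*
$$\mathbb E\,e^{-Z/2}\le e^{-\Gamma/32},\qquad\text{where }\ \Gamma=\frac{m^2\eta^2}{m+2N^2}.$$

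**Proof** Ignore bins of probability zero. Split a $\operatorname{Poi}(\lambda)$ variable into $\lceil\lambda\rceil$ independent pieces of equal mean $\lambda'\le1$. Each piece is at least $2$ with probability at least $\lambda'^2/6$. The function $(k-1)_+$ is superadditive, and $1-e^{-t}\ge3t/4$ on $[0,1/2]$. For such $t$,
$$\mathbb E\,e^{-t(\operatorname{Poi}(\lambda)-1)_+}\le e^{-t\lambda\lambda'/8}\le e^{-t\min(\lambda,\lambda^2)/16}.$$
Apply this with $\lambda_c=mq_c$ and $t=d_c^2/2$. The claim follows from the Cauchy–Schwarz inequality,
$$m^2\eta^2\le\Big(\sum_cd_c^2\min(\lambda_c,\lambda_c^2)\Big)\sum_c\max(\lambda_c,1),$$
since the last sum is at most $m+2N^2$. ∎

**Proof of Theorem 2.** Set $\eta=\Delta/B$.

**Step 1: the size of $\mathcal F$.** Fix $\psi$. A function in $\mathcal F$ is specified by $v\le3BN$ real variables. Its rounded values are determined by the signs of at most $N^2(m+1)$ quadratics. For each $(s,s')$, these are the denominator and the expressions $m\cdot\text{numerator}-j\cdot\text{denominator}$ for $1\le j\le m$.

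Warren's bound, as given by Goldberg and Jerrum (1995), says that $M\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edM/v)^v$ patterns of signs in $\{-,0,+\}$. If $M<v$, the trivial bound $3^v$ applies. There are at most $N^N$ choices of $\psi$, so
$$\ln|\mathcal F|=O(BN\log(2Nm)).$$
Take
$$m=\Big\lceil C\big(N\sqrt{BN\ell}/\eta+BN\ell/\eta^2\big)\Big\rceil .$$
Since $\Gamma\ge\min\{m\eta^2/2,\ m^2\eta^2/(4N^2)\}$, a large absolute constant $C$ ensures $m\ge100$ and
$$\Gamma\ge32\,(16N+\ln|\mathcal F|+5). \tag{9}$$

**Step 2: decomposing the statistic.** For a sample $t$ in bin $c$, let $\xi_t=X_t-\mathbb E[X\mid c]$. Let $d_c=\mathbb E[X\mid c]-f_c$. Then $T(f)=U+V+Z$, with $Z$ as in Lemma 2 and
$$U=\sum_{c:\,n_c\ge2}\frac1{n_c}\sum_{t\ne t'\text{ in }c}\xi_t\xi_{t'},\qquad V=\sum_{c:\,n_c\ge2}\frac{2(n_c-1)d_c}{n_c}\sum_{t\text{ in }c}\xi_t. \tag{10}$$
The term $U$ does not depend on $f$. Given the counts, it is centered, and each bin contributes variance at most $2\operatorname{Var}(X\mid c)^2\le1/8$. Hence $\mathbb EU^2\le N^2/4$ and
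$$\Pr(|U|>5N)\le0.01 .$$
Each $\xi_t$ lies in an interval of length one, so Hoeffding's lemma gives
$$\mathbb E[e^{-V}\mid\text{counts}]\le e^{Z/2}. \tag{11}$$

**Step 3: acceptance.** Suppose $I$ lies in a small-state group $g_k$ and $I'$ is disjoint from $g_k$. Then $\mathbb E[X\mid S,S',Y]=\mathbb E[X\mid S,S']$. By (2), this function has the form defining $\mathcal F$. Take $\psi=\phi_k$, $\beta_s=\pi_k(\cdot\mid s)$ and $\theta_{z,z'}=p_k(z'\mid z,\cdot)$. Obtain $\alpha_s$ from $\beta_s$ by zeroing the entries that disagree with $a$ on $I$.

Thus some $f\in\mathcal F$ has $|d_c|\le1/m$ on all bins of positive probability. The batch has at most $2m$ samples with probability at least $0.99$, and then $|V+Z|\le6$. So $T(f)\le5N+6\le11N$ with probability at least $0.98$.

**Step 4: rejection.** Suppose $\mathbb E|\operatorname{Cov}(X,Y\mid S,S')|\ge\eta$. For every function $f$ of $(S,S')$,
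$$\operatorname{Cov}(X,Y\mid S,S')=\mathbb E\big[d_c\,(Y-\mathbb E[Y\mid S,S'])\mid S,S'\big].$$
With $q$ the distribution of the bin, this implies
$$\sum_cq_c|d_c|\ge\eta. \tag{12}$$
By (11), Lemma 2 and Markov's inequality, each $f\in\mathcal F$ satisfies
$$\Pr(V+Z\le16N)\le e^{16N-\Gamma/32}.$$
By (9), the union of these events has probability at most $e^{-5}$. Since $U\ge-5N$ with probability at least $0.99$, the test rejects with probability at least $0.98$.

**Step 5: recovering the groups.** Every listed set has size at most $\log_2B$, so there are at most $B^2D^{\log_2B}$ tests. With $O(\log B\log(D/\delta))$ batches, all majority votes covered by Steps 3 and 4 are correct with probability at least $1-\delta/2$. The total sample size is at most twice its mean with probability at least $1-\delta/2$. Assume both events hold.

If $W$ meets two groups, it meets a small-state group $g_k$. All tests for the split $(W\cap g_k,\ W\setminus g_k)$ accept, so $W$ is not inseparable.

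If $W$ is a group, each of its splits satisfies
$$\Delta\le\operatorname{dep}(I,I')=\frac12\sum_{a,a'}\mathbb E|\operatorname{Cov}(X,Y\mid S,S')| .$$
The sum has at most $B$ terms, so one of them is at least $\eta$ and its test rejects. Hence $W$ is inseparable. The maximal inseparable sets are therefore exactly the groups. ∎

### B.4. Proof of Theorem 3

**Proof sketch.** Subtracting an independent sample from the same block centers $X$ exactly, so no regression function has to be fitted. The lower bound is a reduction from two-sample testing.

**Proof** Let $\eta=\Delta/B$ and $m=\lceil C((N/\eta)^{4/3}+N/\eta^2)\rceil$ for a large absolute constant $C$. Write $\vartheta=10\sqrt{\min(m,N^2)}$ for the threshold. Considering the cases $m\le N^2$ and $m>N^2$ shows that $\Gamma/\vartheta$ exceeds any prescribed constant once $C$ is large. Fix a projection $\psi$. It has at most $N$ blocks.

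**Step 1: pairing.** Given the total count $k$ in a block, its main count is $\operatorname{Bin}(k,1/5)$. A kept block runs out of auxiliary samples only if $k\ge2h$ and this binomial exceeds $k/2$. By Hoeffding's inequality, the probability that this happens in any block is at most $Ne^{-0.36h}\le0.01$.

For every $\lambda$, we have $\lambda\Pr(\operatorname{Poi}(\lambda)<h)\le h$. The discarded blocks therefore have expected total probability at most $Nh/(4m)$. Our choice of $m$ gives $m\ge50Nh/\eta$, so this total is at most $\eta/2$ with probability at least $0.99$.

For the analysis, extend each auxiliary list to an infinite independent sequence, and condition on the auxiliary counts. Given the bins of the main samples, the $\widetilde X_t$ are independent. They have variance at most $1/2$ and mean
$$d_c=\mathbb E[X\mid c]-\mathbb E[X\mid\text{block of }c].$$
Set $d_c=0$ on discarded blocks, and decompose $\widetilde T=U+V+Z$ as in (10). The expected number of nonempty bins is at most $\min(m,2N^2)$. Hence
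$$\mathbb EU^2\le\min(m,N^2),\qquad\mathbb E[V^2\mid\text{counts}]\le2Z .$$
In particular, $\Pr(|U|>\vartheta)\le0.01$.

**Step 2: correctness.** Suppose $I$ lies in a small-state group $g_k$, $I'$ is disjoint from $g_k$, and $\psi=\phi_k$. By (2) and local behavior, every $d_c$ is zero. Then $\widetilde T=U$, and the test accepts with probability at least $0.98$.

Suppose instead that $\mathbb E|\operatorname{Cov}(X,Y\mid S,S')|\ge\eta$, and let $\psi$ be arbitrary. When the discarded probability is at most $\eta/2$, (12) gives $\sum_cq_c|d_c|\ge\eta/2$. Lemma 2 and Markov's inequality then give $Z\ge\Gamma/128$, except with probability $e^{-\Gamma/256}$. Given the counts, $|V|\le Z/2$ except with probability $8/Z$. Thus, with probability at least $0.9$,
$$\widetilde T\ge\Gamma/256-\vartheta>\vartheta,$$
and the test rejects.

After constant coordinates are removed, there are at most $N$ projections. Majority voting and Step 5 of Appendix B.3 complete the upper bound.

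**Step 3: lower bound.** Chan et al. (2014) prove that distinguishing $q=q'$ from $\|q-q'\|_1\ge\epsilon$, for unknown distributions on $M$ points, requires $\Omega(M^{2/3}/\epsilon^{4/3}+\sqrt M/\epsilon^2)$ samples.

Let $q,q'$ be distributions on $[r]^2$, where $r=\lfloor N/4\rfloor$. Draw independent uniform signs $X,Y$. Then draw the cell from $q$ if $XY=1$, and from $q'$ otherwise. The resulting table has $x=y=0$ and $\nu_{ij}w_{ij}=(q_{ij}-q'_{ij})/2$.

By Lemma 1, $q=q'$ gives a disentangled instance with two groups. If $\|q-q'\|_1\ge4\Delta$, we get a one-group instance with margin $\Delta$, which satisfies Assumption 2 trivially. Recovering the grouping therefore solves the two-sample problem with $M=r^2$ and $\epsilon=4\Delta$. ∎

### B.5. Remaining Proofs

**Proof of Proposition 1.** Theorem 1.1 of Canonne et al. (2018) shows that distinguishing conditionally independent laws on $\{\pm1\}^2\times[M]$ from laws at a small constant total variation distance from all of them requires $\Omega(M^{6/7})$ samples. By Lemma 1(b), a conditionally independent table gives an MDP satisfying (1). The expression in Lemma 1(b) is also the distance from $\nu$ to one particular conditionally independent table. A table that is $\Delta$-far from conditional independence therefore gives dependence at least $\Delta$. Apply Lemma 1(a) with $M=\lfloor N/4\rfloor^2$. ∎

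**Proof of Corollary 1.** Part (a) follows directly from Theorem 1. For (b), each state–action pair has probability at least $1/(8N)$. Use a fresh batch of $O(NH^4\epsilon^{-2}\log(NH))$ transitions for each of the $H$ backups. By the Chernoff and Hoeffding bounds, with probability $0.99$ every empirical backup is within $\epsilon/(2H)$ of its expectation. Telescoping these residuals along an optimal policy and along the greedy policy bounds the loss by $\epsilon$. ∎
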